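# FIRST ORDER CONVERGENCE OF THE ROBIN PENALIZATION OF DIRICHLET CONTROL PROBLEMS IN ARBITRARY CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Robin penalization, with parameter $\varepsilon$, of box constrained Dirichlet control problems for semilinear elliptic equations. For data with $H^1$ dependence on the space variable, and under the usual second order sufficient condition, we prove that the controls converge in $L^1(\Gamma)$ and the states in $L^2(\Omega)$ with order $\varepsilon$, in every bounded convex domain and in every dimension. The same holds in a Lipschitz domain if the optimal control equals one of its bounds near each point where the boundary is not semiconvex. The proof rests on an estimate for the Robin flux, whose $L^1$ form holds in all convex domains with the same explicit constant. Examples show that the orders are optimal, and that first order can fail in $C^{1,\gamma}$ domains, $\gamma<1$.

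**Mathematics Subject Classification.** 49M30, 49K20, 35B25, 35J25.

**Keywords and phrases.** Dirichlet control, Robin penalization, convex domains, error estimates.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. We ask how much accuracy is lost when the problem

$$
(P)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\\[2mm] u\in U_{ad}=\{u\in L^2(\Gamma):\alpha\le u\le\beta\text{ a.e.}\},\\[1mm] -\Delta y_u+a(x,y_u)=0\text{ in }\Omega,\quad y_u=u\text{ on }\Gamma,\end{cases}
$$

is replaced by

$$
(P_\varepsilon)\quad\begin{cases}\min J_\varepsilon(u)=\displaystyle\int_\Omega L(x,y_{\varepsilon,u})\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\qquad u\in U_{ad},\\[2mm] -\Delta y_{\varepsilon,u}+a(x,y_{\varepsilon,u})=0\text{ in }\Omega,\quad \varepsilon\partial_\nu y_{\varepsilon,u}+y_{\varepsilon,u}=u\text{ on }\Gamma .\end{cases}
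$$

Unless otherwise stated, $N>0$ and $-\infty<\alpha<\beta<\infty$.

Our main result concerns local solutions $\bar u$ that satisfy the second order sufficient condition, with data as in Section 2. If $\Omega$ is any bounded convex domain, the nearby local solutions of $(P_\varepsilon)$ and their states satisfy

$$\|\bar u_\varepsilon-\bar u\|_{L^1(\Gamma)}+\|\bar y_\varepsilon-\bar y\|_{L^2(\Omega)}\le C\varepsilon. \tag{1.1}$$

Reentrant corners, or any other Lipschitz irregularities, are allowed where $\bar u$ is locally equal to one of the bounds.

Hou and Ravindran [10] proved convergence of this method for the Navier–Stokes equations. Ben Belgacem, El Fekih and Metoui [2] obtained essentially the order $1/2$ in $L^2(\Gamma)$ for unconstrained linear problems. The closest work, and our starting point, is the paper of Casas, Mateos and Raymond [3]. For $(P)$ in a convex polygon they prove $\|\bar u_\varepsilon-\bar u\|_{L^2(\Gamma)}\le C\varepsilon^{1-1/p}$. Their exponent is at most $\pi/(2\omega)$ when the largest angle $\omega$ is obtuse. The regularity of optimal controls has since been studied in nonconvex polygons [1] and in convex polyhedra [15]. For the Robin problem itself, see [6] for asymptotic expansions, [14] for the Dirichlet limit of the eigenvalues, and [8] for the Robin harmonic measure.

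By (1.1), the loss of order caused by convex corners reaches neither the state nor the mean error of the control, even in the presence of control constraints. For general convex domains this is an endpoint phenomenon. We exhibit one such domain in which the control error is not $O(\varepsilon)$ in $L^q(\Gamma)$ for any $q>1$.

The proof uses a sign in place of regularity. If $-\Delta\varphi=g\ge0$ in a convex domain and $\varphi=0$ on $\Gamma$, then $|\nabla\varphi|$ extends the flux $-\partial_\nu\varphi$ to $\Omega$, and it is a subsolution of a Neumann problem. This bounds the penalization error of the flux from one side. Conservation of the total flux then bounds it from the other.

The differential inequality for $|\nabla\varphi|$ belongs to Bernstein's method. It is a classical tool for gradient bounds in convex domains; see for instance [12]. Passing from a one-sided bound to a first order $L^1$ estimate has an analogue for Hamilton–Jacobi equations [11]. To our knowledge, the resulting estimates for the Robin flux and for the control problem are new. The results on linear equations are proved in an appendix.

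## 2. ASSUMPTIONS AND MAIN RESULTS

Fix $\bar p\ge2$ with $\bar p>n/2$. The functions $a,L:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$. For every $M>0$ we suppose that there are $C_M>0$, $\Psi_M\in L^{\bar p}(\Omega)$ and $\Theta_M\in L^2(\Omega)$ such that the following hold for $|y|\le M$.

- **(A1)** $a(\cdot,0)\in L^{\bar p}(\Omega)$, $0\le\partial_ya\le C_M$, $|\partial^2_{yy}a|\le C_M$, and $\partial^2_{yy}a$ is Lipschitz in $y$ with constant $C_M$.
- **(A2)** $L(\cdot,0)\in L^1(\Omega)$, $|\partial_yL|\le\Psi_M$, $|\partial_{yy}^2L|\le C_M$, and $\partial^2_{yy}L$ is Lipschitz in $y$ with constant $C_M$.
- **(A3)** For $\ell=\partial_ya$ and $\ell=\partial_yL$, we have $\ell(\cdot,y)\in H^1(\Omega)$ and $|\nabla_x\ell(\cdot,y)|\le\Theta_M$.

The first two assumptions correspond to those of [3]. The third is additional. All three hold for $L=\frac12(y-y_d(x))^2$ and $a=a_0(y)-f(x)$, if $y_d\in H^1(\Omega)\cap L^{\bar p}(\Omega)$, $f\in L^{\bar p}(\Omega)$, and $a_0$ is smooth and nondecreasing.

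Approximating $\ell$ by its piecewise linear interpolants in $y$, we obtain from (A3)

$$|\nabla[\ell(\cdot,y(\cdot))]|\le\Theta_M+C_M|\nabla y|\qquad\text{if }y\in H^1_{loc}(\Omega),\ |y|\le M. \tag{2.1}$$

We call a point of $\Gamma$ *semiconvex* if, near it and in suitable Cartesian coordinates, $\Omega=\{x_n>\phi(x')\}$ with $\phi(x')+\kappa|x'|^2$ convex for some $\kappa\ge0$. The remaining points form a closed set $\Sigma$. For a local solution $\bar u$ we consider the hypothesis

- **(H)** Every point of $\Sigma$ has a neighborhood in $\Gamma$ on which $\bar u=\alpha$ a.e., or one on which $\bar u=\beta$ a.e.

If $\Omega$ is convex or of class $C^{1,1}$, then $\Sigma=\emptyset$ and (H) imposes nothing.

**Theorem 2.1.** *Assume (A1)–(A3). Let $\bar u$ be a local solution of $(P)$, with state $\bar y$, which satisfies (H) and the second order condition (6.1). Then there are $\rho,\varepsilon_0,C>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, problem $(P_\varepsilon)$ has a local solution with $\|\bar u_\varepsilon-\bar u\|_{L^2(\Gamma)}<\rho$. Every such local solution, with its state $\bar y_\varepsilon$, satisfies*

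$$\|\bar u_\varepsilon-\bar u\|_{L^1(\Gamma)}+\|\bar y_\varepsilon-\bar y\|_{L^2(\Omega)}+|J_\varepsilon(\bar u_\varepsilon)-J(\bar u)|\le C\varepsilon, \tag{2.2}$$

$$\|\bar u_\varepsilon-\bar u\|_{L^q(\Gamma)}\le C\varepsilon^{1/q},\qquad 1\le q<\infty. \tag{2.3}$$

No strict complementarity is required. In a fixed convex polygon, the $L^2(\Gamma)$ exponent of [3] is larger than $1/2$. In the class of convex domains, every exponent in (2.3) is optimal (Section 8).

The simplest form of the underlying linear estimate is the following. Let $\delta(x)=\operatorname{dist}(x,\Gamma)$, and let $\mathrm{TV}(g)$ be the total variation in $\mathbb R^n$ of the extension of $g$ by zero. For $g\in W^{1,1}(\Omega)$ it equals $\|\nabla g\|_{L^1(\Omega)}+\|g\|_{L^1(\Gamma)}$.

**Theorem 2.2.** *Let $\Omega$ be bounded and convex, $\varepsilon>0$ and $g\in L^2(\Omega)\cap BV(\Omega)$. Suppose that $-\Delta\varphi=-\Delta\varphi_\varepsilon=g$ in $\Omega$, with $\varphi=0$ and $\varepsilon\partial_\nu\varphi_\varepsilon+\varphi_\varepsilon=0$ on $\Gamma$. Then*

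$$\|\partial_\nu\varphi_\varepsilon-\partial_\nu\varphi\|_{L^1(\Gamma)}\le2\,\varepsilon\,\mathrm{TV}(g). \tag{2.4}$$

*For $u\in U_{ad}$, let $h$ and $h_\varepsilon$ be the harmonic functions with $h=u$ and $\varepsilon\partial_\nu h_\varepsilon+h_\varepsilon=u$ on $\Gamma$. Then*

$$\Big|\int_\Omega g\,(h_\varepsilon-h)\Big|\le(\beta-\alpha)\,\varepsilon\,\mathrm{TV}(g),\qquad |h_\varepsilon(x)-h(x)|\le(\beta-\alpha)\frac{n\,\varepsilon}{\delta(x)}. \tag{2.5}$$

Since (2.5) asks for no regularity of $u$, it yields an estimate that needs no second order condition and also covers $N=0$.

**Theorem 2.3.** *Let $\Omega$ be bounded and convex, assume (A1)–(A3), and let $N\ge0$. There is $C$, independent of $N$, such that*

$$\sup_{u\in U_{ad}}|J_\varepsilon(u)-J(u)|\le C\varepsilon|\log\varepsilon|^{1/2},\qquad0<\varepsilon\le1/2 .$$

*Hence every global solution of $(P_\varepsilon)$ satisfies $J(\bar u_\varepsilon)\le\inf(P)+2C\varepsilon|\log\varepsilon|^{1/2}$.*

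**Remark 2.4.** Let $\Omega$ be a nonconvex polygon, so that $\Sigma$ is the set of its reentrant corners. By (A1)–(A3), the Laplacian of the adjoint state is in $L^q(\Omega)$ for all $q<\infty$. Near a corner of angle $\omega>\pi$, the adjoint state is therefore $c\,r^{\pi/\omega}\sin(\pi\theta/\omega)$ plus a Lipschitz function [9, Chap. 4]. If $c\ne0$, its normal derivative tends to infinity with the same sign on both sides. The projection formula (4.3) then makes $\bar u$ equal to one bound near the corner, as observed in [1]. Thus (H) holds in every polygon in which these coefficients are nonzero.

Sections 3 and 4 treat the state equation and the optimality systems. In Section 5 we construct a control that is first order consistent. Theorem 2.1 is proved in Section 6. Section 7 contains the proof of Theorem 2.3 and a result for linear quadratic problems, and Section 8 contains the examples. Theorem 2.2 is proved in Appendix A.

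## 3. STATE EQUATION

We write $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$ for the $L^2$ norms. For $f\in L^2(\Omega)$, let $Gf\in H_0^1(\Omega)$ solve $-\Delta Gf=f$, and put $Kf=-\partial_\nu Gf$. Let $Ev$ be the harmonic extension of $v\in H^{1/2}(\Gamma)$. Green's formula reads

$$\int_\Gamma v\,Kf=\int_\Omega f\,Ev .$$

In every bounded Lipschitz domain, $E$ extends to a bounded operator from $L^2(\Gamma)$ to $H^{1/2}(\Omega)$, and

$$\int_\Omega\delta\,|\nabla Ev|^2\le C\|v\|_\Gamma^2; \tag{3.1}$$

see [7, 18]. Hence $E:L^2(\Gamma)\to L^2(\Omega)$ and its adjoint $K$ are compact. Both preserve positivity. On $H^{1/2}(\Gamma)$ we use the norm

$$\|v\|_{1/2}^2=\|v\|_\Gamma^2+\|\nabla Ev\|_\Omega^2 .$$

For $v\in L^2(\Gamma)$ and $\varepsilon>0$, let $R_\varepsilon v$ be the trace of the solution $w\in H^1(\Omega)$ of

$$\varepsilon\int_\Omega\nabla w\cdot\nabla z+\int_\Gamma wz=\int_\Gamma vz\qquad\forall z\in H^1(\Omega). \tag{3.2}$$

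Thus $w=ER_\varepsilon v$. We set $R_0=I$.

**Lemma 3.1.** *The operator $R_\varepsilon$ is self-adjoint in $L^2(\Gamma)$, preserves positivity, and fixes the constants. It is a contraction for $\|\cdot\|_\Gamma$ and for $\|\cdot\|_{1/2}$, and $R_\varepsilon\to I$ strongly in $L^2(\Gamma)$ as $\varepsilon\to0$. If $V\in H^1(\Omega)$ has trace $v$, then*

$$\int_\Gamma(v-R_\varepsilon v)\chi=\varepsilon\int_\Omega\nabla V\cdot\nabla ER_\varepsilon\chi\qquad\forall\chi\in L^2(\Gamma). \tag{3.3}$$

*For $f\in L^2(\Omega)$ and $u\in L^2(\Gamma)$, the solution of $-\Delta y=f$, $\varepsilon\partial_\nu y+y=u$ is*

$$y=Gf+ER_\varepsilon(u+\varepsilon Kf). \tag{3.4}$$

*Proof.* Self-adjointness and $R_\varepsilon1=1$ are clear from (3.2). The choices $z=w^-$ and $z=w$ give positivity and the $L^2$ bound.

The function $w$ minimizes $\varepsilon\|\nabla w\|_\Omega^2+\|w-v\|_\Gamma^2$. For $v\in H^{1/2}(\Gamma)$ this quantity is therefore at most $\varepsilon\|\nabla Ev\|_\Omega^2$. This gives the $H^{1/2}$ bound and, by density, the strong convergence.

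The left side of (3.3) equals $\int_\Gamma v(\chi-R_\varepsilon\chi)$, so (3.3) is (3.2) with datum $\chi$ and $z=V$. Finally, $y-Gf$ is harmonic with Robin datum $u+\varepsilon Kf$. □

**Lemma 3.2.** *Let $0\le c\le M$ and $h\in L^2(\Omega)$. The equation $z+G(cz)=h$ has a unique solution in $L^2(\Omega)$, and $\|z\|_\Omega\le C(M)\|h\|_\Omega$. If $0\le c_j\le M$, $c_j\to c$ in measure, and $h_j\to h$ in $L^2(\Omega)$, then the corresponding solutions converge in $L^2(\Omega)$.*

*Proof.* The function $z-h\in H_0^1(\Omega)$ solves the coercive equation $(-\Delta+c)(z-h)=-ch$. For the last assertion, apply the estimate to

$$(z_j-z)+G(c_j(z_j-z))=h_j-h-G((c_j-c)z).\qquad\square$$

For $u\in U_{ad}$ and $0\le\varepsilon\le1$, the state $y=y_{\varepsilon,u}$ is the unique bounded solution of

$$y+Ga(\cdot,y)=ER_\varepsilon u-\varepsilon ER_\varepsilon Ka(\cdot,y). \tag{3.5}$$

For $\varepsilon=0$ this is the transposition solution $y_u$. Existence and uniqueness follow from the standard theory of monotone equations [4, 17].

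The states are bounded uniformly in $u$ and $\varepsilon$. Indeed, let $w\ge0$ be the bounded solution of $-\Delta w=|a(\cdot,0)|$, $\partial_\nu w+w=0$. Then $\pm(\max\{|\alpha|,|\beta|\}+w)$ are super- and subsolutions for all $\varepsilon\le1$.

Subtracting two equations (3.5), we find that $z=y_{\varepsilon,u}-y_v$ satisfies

$$z+G(cz)=E(R_\varepsilon u-v)+O(\varepsilon),\qquad c=\int_0^1\partial_ya(\cdot,y_v+sz)\,ds. \tag{3.6}$$

The remainder is measured in $L^2(\Omega)$, uniformly for $u,v\in U_{ad}$. By Lemma 3.2,

$$\|y_{\varepsilon,u}-y_v\|_\Omega\le C\big(\|E(R_\varepsilon u-v)\|_\Omega+\varepsilon\big). \tag{3.7}$$

Since $K$ is compact, $(R_\varepsilon-I)K$ and its adjoint $E(R_\varepsilon-I)$ tend to zero in operator norm. Consequently

$$\sup_{u\in U_{ad}}|J_\varepsilon(u)-J(u)|\to0\qquad\text{as }\varepsilon\to0. \tag{3.8}$$

We now state two results that are proved in Appendix A. For $r\in L^2(\Gamma)$ define

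$$\|r\|_*=\sup\Big\{\int_\Gamma|r|\,v:\ v\ge0,\ \|v\|_{1/2}\le1\Big\}.$$

This norm satisfies

$$c\|r\|_{L^1(\Gamma)}\le\|r\|_*\le\|r\|_\Gamma,\qquad \int_\Gamma|rv|\le\|r\|_*\|v\|_{1/2}.$$

Unlike the norm of $H^{-1/2}(\Gamma)$, it is monotone in $|r|$. Estimates in this norm therefore survive the pointwise projection onto $[\alpha,\beta]$.

**Proposition 3.3.** *Let $\zeta\ge0$ be smooth in $\mathbb R^n$ and vanish near $\Sigma$. For all $f\in L^2(\Omega)$, $g\in H^1(\Omega)$ and $\varepsilon>0$,*

$$\|\zeta Kf\|_{1/2}\le C\|f\|_\Omega, \tag{3.9}$$

$$\|(I-R_\varepsilon)(\zeta Kg)\|_*\le C\varepsilon\|g\|_{H^1(\Omega)}. \tag{3.10}$$

*If $\Omega$ is convex and $\zeta=1$, then $C$ depends only on $n$, an upper bound for the diameter of $\Omega$, and a lower bound for its inradius.*

**Lemma 3.4.** *Let $A\subset\Gamma$ be measurable and $d>0$. If $v\in L^2(\Gamma)$ vanishes within distance $d$ of $A$, then $\|R_\varepsilon v\|_{L^2(A)}\le C_d\,\varepsilon\|v\|_\Gamma$.*

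## 4. FIRST ORDER OPTIMALITY CONDITIONS

For $0\le\varepsilon\le1$, the adjoint state $\varphi_{\varepsilon,u}$ solves

$$-\Delta\varphi_{\varepsilon,u}=g_{\varepsilon,u}:=\partial_yL(\cdot,y_{\varepsilon,u})-\partial_ya(\cdot,y_{\varepsilon,u})\varphi_{\varepsilon,u},\qquad\varepsilon\partial_\nu\varphi_{\varepsilon,u}+\varphi_{\varepsilon,u}=0 .$$

The comparison argument of Section 3 shows that $\varphi_{\varepsilon,u}$ is uniformly bounded. Hence $g_{\varepsilon,u}$ is bounded in $L^2(\Omega)$. By (3.4),

$$\varphi_{\varepsilon,u}=Gg_{\varepsilon,u}+\varepsilon ER_\varepsilon Kg_{\varepsilon,u},\qquad\partial_\nu\varphi_{\varepsilon,u}=-R_\varepsilon Kg_{\varepsilon,u}. \tag{4.1}$$

As usual [4, 17], the implicit function theorem shows that $J_\varepsilon$ and $J_0=J$ are continuously differentiable on $L^\infty(\Gamma)$, with

$$J_\varepsilon'(u)v=\int_\Gamma(Nu+R_\varepsilon Kg_{\varepsilon,u})\,v. \tag{4.2}$$

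Let $\Pi$ be the projection of $\mathbb R$ onto $[\alpha,\beta]$. Write $\bar\varphi=\varphi_{0,\bar u}$, $\bar g=g_{0,\bar u}$ and $\bar g_\varepsilon=g_{\varepsilon,\bar u_\varepsilon}$. Local solutions, in the sense of either $L^2(\Gamma)$ or $L^\infty(\Gamma)$, satisfy

$$\bar u=\Pi(\bar k),\quad\bar k:=-\frac1NK\bar g,\qquad\qquad\bar u_\varepsilon=\Pi\Big(-\frac1NR_\varepsilon K\bar g_\varepsilon\Big). \tag{4.3}$$

Put $\bar c=\partial_ya(\cdot,\bar y)$ and $\bar b=\partial^2_{yy}L(\cdot,\bar y)-\partial^2_{yy}a(\cdot,\bar y)\bar\varphi$. For $v\in L^2(\Gamma)$ define $z_v$ and $Q(v)$ by

$$z_v+G(\bar cz_v)=Ev,\qquad Q(v)=\int_\Omega\bar b\,z_v^2 .$$

**Lemma 4.1.** *For $u\in U_{ad}$ and $0\le\varepsilon\le1$,*

$$\|g_{\varepsilon,u}-\bar g\|_\Omega\le C\big(\|E(R_\varepsilon u-\bar u)\|_\Omega+\varepsilon\big). \tag{4.4}$$

*Let $t_j\to0^+$, $\varepsilon_j\ge0$, $\varepsilon_j/t_j\to0$ and $u_j\in U_{ad}$. Suppose that $t_j^{-1}E(R_{\varepsilon_j}u_j-\bar u)\to Ev$ in $L^2(\Omega)$ for some $v\in L^2(\Gamma)$. Then $t_j^{-1}(g_{\varepsilon_j,u_j}-\bar g)$ converges in $L^2(\Omega)$ to a function $g'$ with $\int_\Omega g'\,Ev=Q(v)$.*

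*Proof.* Let $z=y_{\varepsilon,u}-\bar y$ and $p=\varphi_{\varepsilon,u}-\bar\varphi$. Set $\tilde c=\partial_ya(\cdot,y_{\varepsilon,u})$ and

$$b=\int_0^1\big[\partial_{yy}^2L(\cdot,\bar y+sz)-\partial^2_{yy}a(\cdot,\bar y+sz)\bar\varphi\big]ds .$$

Both coefficients are uniformly bounded. By the definition of $g_{\varepsilon,u}$ and (4.1),

$$g_{\varepsilon,u}-\bar g=bz-\tilde cp,\qquad p+G(\tilde cp)=G(bz)+O(\varepsilon). \tag{4.5}$$

Now (4.4) follows from (3.7) and Lemma 3.2.

Along the given sequence, $z\to0$ in $L^2(\Omega)$. Hence the coefficients $c$, $\tilde c$, $b$ in (3.6) and (4.5) converge in measure to $\bar c$, $\bar c$, $\bar b$. Divide these equations by $t_j$ and apply Lemma 3.2 twice. We obtain $z/t_j\to z_v$ and $p/t_j\to p'$, where $g'=\bar bz_v-\bar cp'$ and $p'=Gg'$. Finally,

$$\int_\Omega g'Ev=\int_\Omega g'\big(z_v+G(\bar cz_v)\big)=\int_\Omega(g'+\bar cp')z_v=Q(v).\qquad\square$$

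## 5. CONSISTENCY OF THE PENALIZED ADJOINT EQUATION

We will compare $\bar u_\varepsilon$ with the control

$$\hat u_\varepsilon=\Pi(R_\varepsilon\bar k),$$

obtained by penalizing the adjoint equation while keeping its exact right hand side.

**Proposition 5.1.** *Under (A1)–(A3) and (H), we have $\bar u\in H^{1/2}(\Gamma)$, $\bar g\in H^1(\Omega)$, and*

$$\|\hat u_\varepsilon-\bar u\|_*+\|E(R_\varepsilon\hat u_\varepsilon-\bar u)\|_\Omega\le C\varepsilon .$$

*Proof.* By (3.9), $\bar k$ is of class $H^{1/2}$ near each semiconvex point, and so is $\bar u=\Pi(\bar k)$. Near the other points $\bar u$ is constant. Thus $\bar u\in H^{1/2}(\Gamma)$ and $\bar y\in H^1(\Omega)\cap L^\infty(\Omega)$. Since also $\bar\varphi\in H^1(\Omega)\cap L^\infty(\Omega)$, (2.1) gives $\bar g\in H^1(\Omega)$.

Let $O_\alpha$ and $O_\beta$ be the largest open subsets of $\Gamma$ on which $\bar u=\alpha$ and $\bar u=\beta$ a.e. They are disjoint and they cover $\Sigma$. Choose $d>0$ so that

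$$\Gamma_1=\{x\in\Gamma:\operatorname{dist}(x,\Sigma)\le3d\}\subset O_\alpha\cup O_\beta,$$

and put $\Gamma_0=\Gamma\setminus\Gamma_1$. The sets $\Gamma_1\cap O_\alpha$ and $\Gamma_1\cap O_\beta$ are compact. Take a smooth function $0\le\zeta\le1$ equal to $0$ within distance $d$ of $\Sigma$ and to $1$ beyond distance $2d$. If $\Sigma=\emptyset$, take $\zeta=1$ and $\Gamma_1=\emptyset$.

Let $r=\hat u_\varepsilon-\bar u$. On $\Gamma_0$,

$$|r|\le|(I-R_\varepsilon)(\zeta\bar k)|+|R_\varepsilon((1-\zeta)\bar k)| .$$

Hence $\|r1_{\Gamma_0}\|_*\le C\varepsilon$ by (3.10) and Lemma 3.4.

On $O_\beta$ we have $\bar k\ge\beta$, and positivity of $R_\varepsilon$ gives

$$|r|\le(\beta-R_\varepsilon\bar k)^+\le R_\varepsilon\big((\beta-\bar k)^+\big),\qquad R_\varepsilon\bar u-\bar u=R_\varepsilon(\bar u-\beta).$$

The functions $(\beta-\bar k)^+$ and $\bar u-\beta$ vanish on $O_\beta$, so Lemma 3.4 applies. Arguing in the same way on $O_\alpha$, we obtain

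$$\|r\|_{L^2(\Gamma_1)}+\|R_\varepsilon\bar u-\bar u\|_{L^2(\Gamma_1)}\le C\varepsilon. \tag{5.1}$$

In particular, $\|r\|_*\le C\varepsilon$.

For the second estimate, take $\|f\|_\Omega\le1$ and write $Kf=k_0+k_1$ with $k_0=\zeta Kf$. Then $\|k_0\|_{1/2}+\|k_1\|_\Gamma\le C$, and $k_1$ vanishes within distance $d$ of $\Gamma_0$. We have

$$\int_\Omega f\,E(R_\varepsilon\hat u_\varepsilon-\bar u)=\int_\Gamma rR_\varepsilon k_0+\int_\Gamma rR_\varepsilon k_1+\int_\Gamma(R_\varepsilon\bar u-\bar u)k_0+\int_\Gamma(R_\varepsilon\bar u-\bar u)k_1 .$$

The first integral is bounded by $\|r\|_*\|k_0\|_{1/2}$. The second is $O(\varepsilon)$, by Lemma 3.4 on $\Gamma_0$ and by (5.1) on $\Gamma_1$. The third is bounded by $\varepsilon\|\bar u\|_{1/2}\|k_0\|_{1/2}$, by (3.3). The fourth is $O(\varepsilon)$ by (5.1). □

## 6. SECOND ORDER CONDITIONS AND ERROR ESTIMATES

The critical cone $C_{\bar u}$ consists of the $v\in L^2(\Gamma)$ such that, almost everywhere,

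$$v\ge0\text{ where }\bar u=\alpha,\qquad v\le0\text{ where }\bar u=\beta,\qquad v=0\text{ where }\bar k\notin[\alpha,\beta].$$

The second order sufficient condition, the same as in [3], is

$$J''(\bar u)v^2=N\|v\|_\Gamma^2+Q(v)>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{6.1}$$

We use it through the following consequence, which is also true for $v=0$:

$$N+Q(v)>0\qquad\text{if }v\in C_{\bar u}\text{ and }\|v\|_\Gamma\le1. \tag{6.2}$$

The next lemma, and the argument by contradiction used in this section, follow a well known pattern; see [5].

**Lemma 6.1.** *Under (6.1) there are $\rho_0,c>0$ such that $J(u)\ge J(\bar u)+c\|u-\bar u\|_\Gamma^2$ for all $u\in U_{ad}$ with $\|u-\bar u\|_\Gamma\le\rho_0$.*

*Proof.* Otherwise there are $u_j=\bar u+t_jv_j\in U_{ad}$ with $t_j\to0^+$, $\|v_j\|_\Gamma=1$, $v_j\rightharpoonup v$ and $J(u_j)<J(\bar u)+t_j^2/j$. By compactness, $Ev_j\to Ev$. From (4.2), Lemma 4.1 and dominated convergence,

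$$\begin{aligned}\frac{J(u_j)-J(\bar u)}{t_j^2}&=\frac{J'(\bar u)v_j}{t_j}+\int_0^1s\Big[N+\int_\Omega\frac{g_{0,\bar u+st_jv_j}-\bar g}{st_j}\,Ev_j\Big]ds\\&=\frac{J'(\bar u)v_j}{t_j}+\frac{N+Q(v)}2+o(1).\end{aligned}$$

Since $J'(\bar u)v_j\ge0$, we conclude that $J'(\bar u)v=0$ and $N+Q(v)\le0$.

The limit $v$ satisfies the two sign conditions, so $(\bar u-\bar k)v\ge0$ a.e. The equality $N\int_\Gamma(\bar u-\bar k)v=J'(\bar u)v=0$ then gives $v\in C_{\bar u}$. This contradicts (6.2). □

**Proposition 6.2.** *Under the assumptions of Theorem 2.1 there are $\rho,\varepsilon_0,C>0$ such that*

$$\|\bar u_\varepsilon-\hat u_\varepsilon\|_\Gamma\le C\varepsilon$$

*whenever $0<\varepsilon<\varepsilon_0$, $\bar u_\varepsilon$ satisfies (4.3), and $\|\bar u_\varepsilon-\bar u\|_\Gamma<\rho$.*

*Proof.* Suppose not. Then there are $\varepsilon_j\to0$ and controls $u_j\to\bar u$ in $L^2(\Gamma)$, satisfying the penalized condition in (4.3), such that

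$$t_j:=\|u_j-\hat u_j\|_\Gamma>j\varepsilon_j .$$

Here $\hat u_j=\hat u_{\varepsilon_j}$, and we also write $R_j=R_{\varepsilon_j}$. Since $\hat u_j\to\bar u$, we have $t_j\to0$. We may assume that $v_j=(u_j-\hat u_j)/t_j\rightharpoonup v$.

Then $R_jv_j\rightharpoonup v$. Proposition 5.1 and the compactness of $E$ give

$$t_j^{-1}E(R_ju_j-\bar u)=ER_jv_j+O(\varepsilon_j/t_j)\to Ev\quad\text{in }L^2(\Omega).$$

By Lemma 4.1,

$$d_j:=-\frac1{Nt_j}R_jK(g_{\varepsilon_j,u_j}-\bar g)\to-\frac1NKg'\quad\text{in }L^2(\Gamma).$$

The optimality condition can be written as

$$t_jv_j=\Pi(R_j\bar k+t_jd_j)-\Pi(R_j\bar k). \tag{6.3}$$

The function $\Pi$ is nondecreasing and $1$-Lipschitz, so $v_j^2\le v_jd_j$ a.e. Integrating and passing to the limit,

$$1\le-\frac1N\int_\Gamma v\,Kg'=-\frac{Q(v)}N. \tag{6.4}$$

It remains to check that $v\in C_{\bar u}$. Along a subsequence, $R_j\bar k\to\bar k$ and $t_jd_j\to0$ a.e. At almost every point where $\bar k\notin[\alpha,\beta]$, (6.3) gives $v_j=0$ for large $j$. Thus $v=0$ there.

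Where $\bar u=\alpha$, we have $v_j\ge-|\hat u_j-\bar u|/t_j$. By Proposition 5.1 the right side tends to zero in $L^1(\Gamma)$, so $v\ge0$ there. The set where $\bar u=\beta$ is treated in the same way. Hence $v\in C_{\bar u}$, and (6.4) contradicts (6.2). □

*Proof of Theorem 2.1.* By the direct method, $J_\varepsilon$ has a minimizer on $\{u\in U_{ad}:\|u-\bar u\|_\Gamma\le\rho_0\}$. By Lemma 6.1 and (3.8), these minimizers converge to $\bar u$ in $L^2(\Gamma)$. For small $\varepsilon$ they are therefore local solutions of $(P_\varepsilon)$ within distance $\rho$ of $\bar u$.

Let $\bar u_\varepsilon$ be any such local solution. Propositions 5.1 and 6.2 give

$$\|\bar u_\varepsilon-\bar u\|_*+\|E(R_\varepsilon\bar u_\varepsilon-\bar u)\|_\Omega\le C\varepsilon. \tag{6.5}$$

The first term controls the $L^1(\Gamma)$ error of the controls. By (3.7), the second controls the error of the states. Since controls and states are uniformly bounded,

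$$|J_\varepsilon(\bar u_\varepsilon)-J(\bar u)|\le C\big(\|\bar y_\varepsilon-\bar y\|_\Omega+\|\bar u_\varepsilon-\bar u\|_{L^1(\Gamma)}\big).$$

This proves (2.2). Estimate (2.3) follows because $|\bar u_\varepsilon-\bar u|\le\beta-\alpha$. □

**Remark 6.3.** By (4.4) and (6.5), $\|\bar g_\varepsilon-\bar g\|_\Omega\le C\varepsilon$. Hence the control $\Pi(-K\bar g_\varepsilon/N)$ approximates $\bar u$ with order $\varepsilon$ in $L^2(\Gamma)$. It costs one linear Dirichlet problem. This is a postprocessing step in the spirit of [13].

## 7. ESTIMATES WITHOUT SECOND ORDER ASSUMPTIONS

For linear quadratic problems the bounds may be infinite, and the constant is uniform over convex domains. In particular, it does not deteriorate along polygons that approximate a curved convex domain.

**Theorem 7.1.** *Let $\Omega$ be bounded and convex, $a=0$, $L=\frac12(y-y_d)^2$ with $y_d\in H^1(\Omega)$, $N>0$, and $-\infty\le\alpha<\beta\le\infty$. The unique solutions of $(P)$ and $(P_\varepsilon)$ satisfy (1.1) for all $\varepsilon>0$. The constant depends only on $n$, $N$, upper bounds for $|\Pi(0)|$, $\|y_d\|_{H^1(\Omega)}$ and the diameter of $\Omega$, and a lower bound for its inradius.*

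*Proof.* Here $\bar g=\bar y-y_d$ and $\bar g_\varepsilon=\bar y_\varepsilon-y_d$. Comparison with the constant control $\Pi(0)$ bounds $\|\bar g\|_\Omega$. Then (3.9) bounds $\|\bar u\|_{1/2}$, and hence $\|\bar g\|_{H^1(\Omega)}$.

Put $e=E(R_\varepsilon\hat u_\varepsilon-\bar u)$. The proof of Proposition 5.1, with $\zeta=1$ and $k_1=0$, gives $\|\hat u_\varepsilon-\bar u\|_*+\|e\|_\Omega\le C\varepsilon$, with $C$ as stated. By (4.3) and the inequality $(\Pi s-\Pi t)^2\le(\Pi s-\Pi t)(s-t)$,

$$N\|\bar u_\varepsilon-\hat u_\varepsilon\|_\Gamma^2\le-\int_\Omega(\bar y_\varepsilon-\bar y)\,ER_\varepsilon(\bar u_\varepsilon-\hat u_\varepsilon)=-\int_\Omega(\bar y_\varepsilon-\bar y)(\bar y_\varepsilon-\bar y-e).$$

Therefore $2N\|\bar u_\varepsilon-\hat u_\varepsilon\|_\Gamma^2+\|\bar y_\varepsilon-\bar y\|_\Omega^2\le\|e\|_\Omega^2$, and (1.1) follows. □

*Proof of Theorem 2.3.* Let $u\in U_{ad}$ and write $y_{\varepsilon,u}-y_u=z_0+z_1$, with $z_0=E(R_\varepsilon u-u)$. By (2.5) and the maximum principle, $|z_0|\le C\min\{1,\varepsilon/\delta\}$. Hence $\|z_0\|_\Omega^2\le C\varepsilon$.

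By (3.6), $z_1+G(cz_1)=-G(cz_0)+O(\varepsilon)$. Hardy's inequality gives $\|G(cz_0)\|_{H^1(\Omega)}\le C\|\delta z_0\|_\Omega\le C\varepsilon$, so $\|z_1\|_\Omega\le C\varepsilon$. Taylor's formula now yields

$$J_\varepsilon(u)-J(u)=\int_\Omega g\,z_0+O(\varepsilon),\qquad g=\partial_yL(\cdot,y_u).$$

We have $|g|\le|\partial_yL(\cdot,0)|+C$, and the right side belongs to $W^{1,1}(\Omega)$. Hence $\int_{\{\delta<2\varepsilon\}}|g|\le C\varepsilon$. With $\eta=\min\{1,(\delta/\varepsilon-1)^+\}$, it follows that $|\int_\Omega(1-\eta)gz_0|\le C\varepsilon$.

By (3.1) and (3.5), $\int_\Omega\delta|\nabla y_u|^2\le C$. Using (2.1),

$$\mathrm{TV}(\eta g)\le C+C\int_{\{\delta>\varepsilon\}}|\nabla y_u|\le C+C\Big(\int_{\{\delta>\varepsilon\}}\delta^{-1}\Big)^{1/2}\le C|\log\varepsilon|^{1/2}.$$

The first estimate in (2.5), applied to $\eta g$, completes the proof. □

## 8. EXAMPLES

Let $n=2$, $a=0$, $N=1$ and $L(x,y)=-g(x)y$. Here $g\ge0$ is smooth, has integral one, and is radial and compactly supported in a disc centered at $x_0$ and contained in $\Omega$. Then $k=Kg$ is the Poisson kernel with pole $x_0$. It is bounded in convex and in $C^{1,\gamma}$ domains.

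Choose $\alpha<0$ and $\beta>\|k\|_{L^\infty(\Gamma)}$. Assumptions (A1)–(A3) and (6.1) hold, and (4.3) gives

$$\bar u=k,\qquad\bar u_\varepsilon=R_\varepsilon k .$$

### The order one

In the unit disc, $R_\varepsilon$ multiplies the $m$-th Fourier coefficient by $(1+\varepsilon|m|)^{-1}$. If $x_0\ne0$, the first coefficient of $k$ is nonzero. Each of the two errors in (1.1) is then at least $c\varepsilon$ for $\varepsilon\le1$.

### The exponents $1/q$

**Proposition 8.1.** *Let $\Omega$ be the interior of the convex hull of the points $e^{2\pi i/j}$, $j\ge1$. For every $1\le q\le\infty$ and $s>1/q$,*

$$\varepsilon^{-s}\|\bar u_\varepsilon-\bar u\|_{L^q(\Gamma)}\to\infty\qquad\text{as }\varepsilon\to0 .$$

*Proof.* Fix a vertex with $j\ge3$. Let $\omega<\pi$ be its angle and $\lambda=\pi/\omega$. In polar coordinates, $\Omega$ is locally the sector $|\theta|<\omega/2$. The function $Gg$ is positive and harmonic there and vanishes on both sides. Hence $c_1r^{\lambda-1}\le k\le c_2r^{\lambda-1}$ for small $r$.

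Fix $1<\mu<\lambda$ and consider the harmonic function

$$W=1+\frac{2r\cos\theta}{\sin(\omega/2)}-Br^\mu\cos\mu\theta .$$

Since $\cos(\mu\omega/2)>0$, we can choose $B$ so that $W\le0$ on the arc $r=1$. On the two sides, for $r\le1$,

$$\partial_\nu W+W\le-1+Cr^{\mu-1}\le C'r^{\lambda-1}.$$

For small $\varepsilon$, the comparison principle in $\Omega\cap\{r<\varepsilon\}$ gives

$$ER_\varepsilon k\ge\frac{c_1}{C'}\,\varepsilon^{\lambda-1}W(\cdot/\varepsilon).$$

Now $W(0)=1$, while $k\le c_2(\eta\varepsilon)^{\lambda-1}$ for $r<\eta\varepsilon$. For a small fixed $\eta$ we deduce that $R_\varepsilon k-k\ge c\,\varepsilon^{\lambda-1}$ on $\Gamma\cap\{r<\eta\varepsilon\}$. Thus

$$\|\bar u_\varepsilon-\bar u\|_{L^q(\Gamma)}\ge c\,\varepsilon^{\lambda-1+1/q}.$$

The angles tend to $\pi$, so $\lambda$ can be taken arbitrarily close to $1$. □

### The role of curvature

**Proposition 8.2.** *Let $\Omega\subset\mathbb R^2$ be bounded, simply connected and of class $C^{1,\gamma}$, $0<\gamma<1$. In the present example, $\|\bar u_\varepsilon-\bar u\|_{L^1(\Gamma)}=O(\varepsilon)$ if and only if the tangent angle of $\Gamma$ has bounded variation.*

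*Proof.* Let $\Lambda$ be the Dirichlet-to-Neumann map of the unit disc. Let $\mathcal A$ be the class of continuous functions $f$ on the circle for which $\Lambda f$ is a finite measure.

We first show that $\mathcal A$ is stable under composition with smooth functions $F$. The Poisson means $f_\tau$ of $f\in\mathcal A$ satisfy $\|\Lambda f_\tau\|_{L^1}\le C$ and $\int|\nabla Ef_\tau|^2=\int f_\tau\Lambda f_\tau\le C$. In particular $f\in H^{1/2}$. With the operators of the disc,

$$\Lambda F(f_\tau)=F'(f_\tau)\Lambda f_\tau-K\big(F''(Ef_\tau)|\nabla Ef_\tau|^2\big).$$

The operator $K$ preserves positivity and total mass, so it is a contraction for the $L^1$ norms. The right side is therefore bounded in $L^1$, and $F(f)\in\mathcal A$.

Let $\Phi$ map the disc conformally onto $\Omega$, with $\Phi(0)=x_0$. Its derivative is continuous and nonzero on the closed disc [16, Thm. 3.5]. Moreover $k\circ\Phi=(2\pi|\Phi'|)^{-1}$ and $\Lambda\log|\Phi'|=\partial_\theta\arg\Phi'$. Composing with $\log$ and $\exp$, we see that $k\circ\Phi\in\mathcal A$ exactly when the tangent angle $\arg\Phi'+\theta+\pi/2$ has bounded variation.

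By conformal invariance of the Dirichlet integral in (3.2),

$$\|\Lambda((R_\varepsilon k)\circ\Phi)\|_{L^1}=\varepsilon^{-1}\|k-R_\varepsilon k\|_{L^1(\Gamma)} .$$

If this remains bounded as $\varepsilon\to0$, then $k\circ\Phi\in\mathcal A$.

Conversely, let $f=k\circ\Phi\in\mathcal A$. Transfer (3.3) to the disc and approximate $f$ by $f_\tau$ in $H^{1/2}$. For every bounded $\chi$ we obtain

$$\Big|\int_\Gamma(k-R_\varepsilon k)\chi\Big|\le\varepsilon\sup_\tau\|\Lambda f_\tau\|_{L^1}\,\|\chi\|_{L^\infty(\Gamma)}.\qquad\square$$

There are curves of class $C^{1,\gamma}$ for every $\gamma<1$ whose tangent angle has unbounded variation. Hence (H) cannot be dropped from Theorem 2.1.

## APPENDIX A: ESTIMATES FOR THE ROBIN FLUX

### A.1. A one-sided inequality for the length of the gradient

**Lemma A.1.** *Let $D=\Phi(D')$, where $D'$ is a bounded convex domain and $\Phi$ is a smooth diffeomorphism of $\mathbb R^n$. Let $\psi\in H_0^1(D)$ solve $-\Delta\psi=g$.*

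*(a) If $g\in L^2(D)$, then $\|\psi\|_{H^2(D)}\le C\|g\|_{L^2(D)}$.*

*(b) If $g,v,w\in H^1(D)$ and $0\le w\le v$, then*

$$\int_D\nabla|\nabla\psi|\cdot\nabla w\le C\|g\|_{H^1(D)}\|v\|_{H^1(D)} .$$

*(c) If $D$ is convex, $g\in C_c^\infty(D)$ and $0\le w\in H^1(D)$, then*

$$\int_D\nabla|\nabla\psi|\cdot\nabla w\le\int_D|\nabla g|\,w .$$

*For convex $D$, the constants depend only on $n$, an upper bound for the diameter, and a lower bound for the inradius.*

Part (a) is classical [9, Chap. 3]. The point of (b) and (c) is that no derivative of $w$ appears on the right.

*Proof.* Suppose first that $g\in C^\infty(\overline D)$. Exhaust $D'$ by an increasing sequence of smooth convex domains $D'_j$ containing a fixed ball, and let $D_j=\Phi(D_j')$. If $D$ is convex we take $\Phi=\mathrm{id}$.

At each of its boundary points, $D_j$ lies on one side of the image under $\Phi$ of a supporting hyperplane. Thus the mean curvature $\mathcal H_j=\operatorname{div}\nu$ of $\partial D_j$ satisfies $\mathcal H_j\ge-\kappa$. Here $\kappa$ is independent of $j$, and $\kappa=0$ in the convex case.

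The divergence theorem in $D_j'$, applied with the radial field from the center of the fixed ball, gives the uniform trace inequality

$$\|z\|^2_{L^2(\partial D_j)}\le C\|z\|_{L^2(D_j)}\|z\|_{H^1(D_j)}. \tag{A.1}$$

Let $\psi_j\in C^\infty(\overline{D_j})$ solve $-\Delta\psi_j=g$ in $D_j$ with zero boundary values. Extended by zero, $\psi_j\to\psi$ in $H_0^1(D)$. We use the identity [9, Sect. 3.1]

$$\int_{D_j}|\nabla^2\psi_j|^2=\int_{D_j}g^2-\int_{\partial D_j}\mathcal H_j(\partial_\nu\psi_j)^2 .$$

Together with (A.1), it gives $\|\psi_j\|_{H^2(D_j)}\le C\|g\|_{L^2(D)}$. This proves (a) for smooth $g$. It also shows that

$$1_{D_j}\nabla|\nabla\psi_j|\rightharpoonup\nabla|\nabla\psi|\quad\text{in }L^2(D). \tag{A.2}$$

For $t>0$ let $V_t=(t^2+|\nabla\psi_j|^2)^{1/2}$. Since $|\nabla V_t|\le|\nabla^2\psi_j|$,

$$\Delta V_t=\frac{|\nabla^2\psi_j|^2-|\nabla V_t|^2-\nabla\psi_j\cdot\nabla g}{V_t}\ge-|\nabla g|\quad\text{in }D_j .$$

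On $\partial D_j$ we have $\nabla\psi_j=(\partial_\nu\psi_j)\nu$ and $\partial^2_{\nu\nu}\psi_j=-g-\mathcal H_j\partial_\nu\psi_j$. Therefore

$$\partial_\nu V_t=\frac{-g\,\partial_\nu\psi_j-\mathcal H_j(\partial_\nu\psi_j)^2}{V_t}\le|g|+\kappa|\nabla\psi_j| .$$

Multiply by $w\ge0$, integrate by parts and let $t\to0$:

$$\int_{D_j}\nabla|\nabla\psi_j|\cdot\nabla w\le\int_{D_j}|\nabla g|\,w+\int_{\partial D_j}\big(|g|+\kappa|\nabla\psi_j|\big)w. \tag{A.3}$$

In case (c) the boundary integral vanishes for large $j$, and (A.2) gives the result.

In case (b), replace $w$ by $v$ on the right of (A.3). By (A.1) and the $H^2$ bound, that side is then at most $C\|g\|_{H^1(D)}\|v\|_{H^1(D)}$. We pass to the limit with (A.2).

Finally, (a) and (b) extend to general $g$ by density. Indeed, convergence of $\psi$ in $H^2(D)$ implies weak convergence of $|\nabla\psi|$ in $H^1(D)$. □

### A.2. Proof of Theorem 2.2

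By (3.4), $\partial_\nu\varphi_\varepsilon-\partial_\nu\varphi=r:=(I-R_\varepsilon)Kg$. Since $R_\varepsilon$ is self-adjoint and fixes the constants, $\int_\Gamma r=0$.

Suppose first that $0\le g\in C_c^\infty(\Omega)$. Then $\varphi\in H^2(\Omega)\cap H_0^1(\Omega)$, so $\nabla\varphi=-(Kg)\nu$ on $\Gamma$. As $Kg\ge0$, the trace of $|\nabla\varphi|\in H^1(\Omega)$ is $Kg$.

Let $\chi=1_{\{r>0\}}$ and $w=ER_\varepsilon\chi$, so that $0\le w\le1$. By (3.3) and Lemma A.1(c),

$$\frac12\|r\|_{L^1(\Gamma)}=\int_\Gamma r\chi=\varepsilon\int_\Omega\nabla|\nabla\varphi|\cdot\nabla w\le\varepsilon\int_\Omega|\nabla g| .$$

For a general $g\ge0$, place the origin in $\Omega$ and extend $g$ by zero. Mollifications of $g(\cdot/s)$, with $s\uparrow1$, give nonnegative functions in $C_c^\infty(\Omega)$. They converge to $g$ in $L^2(\Omega)$, and their total variation is at most $\mathrm{TV}(g)$. So (2.4) holds for $g\ge0$. It holds for signed $g$ because $\mathrm{TV}(g)=\mathrm{TV}(g^+)+\mathrm{TV}(g^-)$.

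By duality,

$$\int_\Omega g\,(h-h_\varepsilon)=\int_\Gamma r\,u=\int_\Gamma r\Big(u-\frac{\alpha+\beta}2\Big),$$

which gives the first estimate in (2.5). For the second, take $g=1_B/|B|$, where $B$ is the ball of center $x$ and radius $\delta(x)$. Then $\mathrm{TV}(g)=n/\delta(x)$, and the mean value property applies. □

### A.3. Proof of Proposition 3.3

Near a semiconvex point, the map $\Phi(x',x_n)=(x',x_n-\kappa|x'|^2)$ carries a convex epigraph onto $\Omega$. The point therefore has a neighborhood $O$, the image of a small ball, such that $D=\Omega\cap O$ is as in Lemma A.1.

By a partition of unity we may assume that $\zeta\in C_c^\infty(O)$. If $\Omega$ is convex and $\zeta=1$, we take $D=\Omega$, and all the constants below have the stated dependence. Splitting into positive and negative parts, we may also assume that $f\ge0$ and $g\ge0$.

The function $\psi=\zeta Gf\in H_0^1(D)$ satisfies

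$$-\Delta\psi=\zeta f-2\nabla\zeta\cdot\nabla Gf-(\Delta\zeta)Gf. \tag{A.4}$$

By Lemma A.1(a), $\|\psi\|_{H^2(\Omega)}\le C\|f\|_\Omega$. The trace of $V=|\nabla\psi|$ is $\zeta Kf$, and (3.9) follows.

Now take $f=g\in H^1(\Omega)$. The $H^2$ bound, applied with a larger cutoff, shows that the right side of (A.4) has $H^1(D)$ norm at most $C\|g\|_{H^1(\Omega)}$.

Let $r=(I-R_\varepsilon)(\zeta Kg)$, and let $v\ge0$ with $\|v\|_{1/2}\le1$. Put

$$w=ER_\varepsilon(v1_{\{r>0\}}),\qquad\tilde v=ER_\varepsilon v .$$

By Lemma 3.1, $0\le w\le\tilde v$ and $\|\tilde v\|_{H^1(\Omega)}\le C$, uniformly in $\varepsilon$. Since $V$ vanishes outside $D$, (3.3) and Lemma A.1(b) give

$$\int_\Gamma r^+v=\varepsilon\int_D\nabla V\cdot\nabla w\le C\varepsilon\|g\|_{H^1(\Omega)} .$$

Again by (3.3),

$$\Big|\int_\Gamma rv\Big|=\varepsilon\Big|\int_\Omega\nabla V\cdot\nabla\tilde v\Big|\le C\varepsilon\|g\|_\Omega .$$

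Estimate (3.10) follows from $|r|=2r^+-r$. □

### A.4. Proof of Lemma 3.4

Let $w=ER_\varepsilon v$, so that $\|w\|_\Omega+\|w\|_\Gamma\le C\|v\|_\Gamma$. Choose smooth cutoffs $\xi$ and $\eta$ with $\xi=1$ on $A$, $\eta=1$ on the support of $\xi$, and $\eta v=0$.

Taking $z=\eta^2w$ in (3.2), we get $\int_\Omega\nabla w\cdot\nabla(\eta^2w)\le0$. Hence $\|\eta\nabla w\|_\Omega\le C_d\|v\|_\Gamma$.

The function $\xi w$ solves

$$-\Delta(\xi w)=F:=-2\nabla\xi\cdot\nabla w-w\Delta\xi,\qquad\varepsilon\partial_\nu(\xi w)+\xi w=\varepsilon w\,\partial_\nu\xi,$$

and $\|F\|_\Omega\le C_d\|v\|_\Gamma$. By (3.4), its trace is $\varepsilon R_\varepsilon(w\partial_\nu\xi+KF)$. The $L^2(\Gamma)$ norm of this function is at most $C_d\,\varepsilon\|v\|_\Gamma$. □
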